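# How a Cournot Spot Market Can Make Identical Generators Specialize

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murphy and Smeers study investment in a Cournot electricity market where one generator is assumed to build only base plants and the other only peakers. We ask whether this division arises by itself when $n$ identical generators facing affine demand may build both. In the open-loop game it does not. In the closed-loop game, portfolios can differ already with two generators and three load segments. Our general results assume a regular load density and costs under which a competitive industry builds both plants. We give an explicit condition, which does not disappear as $n$ grows, under which no symmetric pure equilibrium exists. Under a related condition and for large $n$, a positive fraction of the generators own no peakers in every pure or symmetric mixed equilibrium. A third condition yields, for all large $n$, pure equilibria in which every generator builds a single technology. For a linear load duration curve, a pure equilibrium exists for all large $n$. In that case the share of base capacity held by generators without peakers is asymptotically at least one half minus the demand elasticity at which peakers start.

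**Keywords:** Electricity markets; Capacity expansion; Closed-loop Cournot equilibrium; Technology mix; Symmetry breaking

## 1 Introduction: Who builds which plant?

The theory of peak-load pricing determines the mix of plants that serves a time-varying demand at least cost (Crew and Kleindorfer (1976)). Ownership plays no role in that theory. It does play a role when generators have market power, because a company's plants determine how it responds to its rivals in the spot market.

Murphy and Smeers (2002) show this in a duopoly where one player builds base plants and the other builds peakers. In their open-loop game, capacity and sales are decided together, as under long-term contracts. In their closed-loop game, capacity is built first and output is then sold in a Cournot spot market. The base player invests more in the second game in order to push back the output of the peakers, much like the incumbent in Dixit (1980).

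The division of technologies is an assumption of their model. For players who may build both plants, they report that equilibrium capacities of each type are identical. They omit the proof and do not say which games the statement covers. As we shall see, a symmetric pure closed-loop equilibrium coincides with the open-loop equilibrium when load has a density. If the statement held for the closed-loop game, the spot market would therefore affect investment only when firms are assumed to differ. We show that the spot market can create the differences itself.

Later work has not, to our knowledge, addressed this question. With one technology, Grimm and Zöttl (2008) obtain existence and uniqueness results in the line of Gabszewicz and Poddar (1997). Zöttl (2010) lets strategic firms choose from a continuum of technologies and finds an incentive to overinvest in base load. The closest two-technology studies are Meunier (2010) and Milstein and Tishler (2012). Both consider specialized and diversified producers, but specialization is a restriction on what a firm may build. Wogrin et al. (2013) compare open and closed-loop equilibria under different degrees of spot competition.

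It is well known that a nonconcave first-stage payoff can separate identical players. See Mills and Smith (1996) for technology choice in a Cournot market, Amir, Garcia and Knauff (2010) for two-player games, and Matsuyama (2002) for the general principle. Our contribution is to identify such a nonconcavity in the standard two-plant power model, to show that it survives with arbitrarily many firms, and to construct the exact equilibria that result.

The mechanism is as follows. All generators that run peakers below capacity produce the same total quantity. For them, more base capacity only saves fuel in those hours. A generator whose base capacity exceeds this common quantity also displaces its rivals' peakers. The larger its lead, the more hours this lasts, so returns to base capacity can be increasing. With $n$ generators the lead is of order $1/n$. But all $n-1$ rivals must ramp through it, and this takes a share of the year that does not vanish.

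Section 2 describes the system and the assumptions on load and costs, and Section 3 gives the benchmarks. Section 4 introduces the closed-loop model, gives an asymmetric duopoly equilibrium in the setting of Murphy and Smeers, and states a condition under which symmetry fails. Section 5 bounds from below the base capacity of generators without peakers in large industries. Section 6 constructs pure equilibria for large $n$, first under an explicit inequality on the load density and then for linear load curves. Proofs are collected in the appendix.

## 2 Background

There is a single node, and there are $n\ge2$ identical generators. Base plants and peakers have investment costs $K_b>K_p>0$ and operating costs $0\le\nu_b<\nu_p$. Inverse demand is $p=\alpha-\beta q$, where $\alpha$ varies over the year. By rescaling quantities and shifting prices we take $\beta=1$ and $\nu_b=0$. We write $\Delta=\nu_p-\nu_b$ and $\kappa=K_b-K_p$.

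A *portfolio* is a pair $(b,x)$ with $0\le b\le x$, where $b$ is base capacity and $x$ is total capacity. It costs $\kappa b+K_px$. A generator is a *base specialist* if $b=x$ and a *peaker owner* if $b<x$.

Let $E$ denote the average over the year, and also over portfolios when these are random. Let $G(a)$ be the share of the year in which $\alpha>a$, so that $G$ is the inverse of the load duration curve. Define
$$H(a)=E(\alpha-a)_+,\qquad D(q)=H(q)-H(q+\Delta)-\kappa .$$
The following assumptions hold throughout, except in Example 1.

**Assumption 1** *On $[0,\infty)$, $\alpha$ has a density $f$ of bounded variation that is continuous on some interval $[0,A)$ and zero on $[A,\infty)$.*

**Assumption 2** *There are $0<B<X$ such that*
$$D(B)=0,\qquad H(X+\Delta)=K_p, \tag{1}$$
*and $f$ is positive on $[B+\Delta,X+\Delta]$.*

We call the load curve *linear* if $f$ is constant on $[0,A)$.

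## 3 The perfect-competition and open-loop benchmarks

Equations (1) are the break-even conditions of the two plants. A competitive industry thus builds base capacity $B$ and total capacity $X$. Base plants set the price when $0<\alpha<B$, and peakers set it when $B+\Delta<\alpha<X+\Delta$. We use four constants:
$$\mu=G(B)-G(B+\Delta),\qquad \tau=G(X+\Delta),\qquad \bar f=\max_{[0,B]}f,\qquad \underline f=\min_{[B+\Delta,X+\Delta]}f .$$
Here $\mu$ is the share of the year in which the competitive price lies between the two operating costs, and $\tau$ is the share in which all capacity is used. The constants $\mu$, $\tau$ and $\underline f$ are positive. Since $D$ is nonincreasing and $D'(B)=-\mu$, $D(q)$ has the sign of $B-q$.

The open-loop equilibrium conditions are those of a concave program that is strictly concave in outputs. Equilibrium outputs are therefore unique, and hence symmetric. When every generator produces $y$, marginal revenue is $\alpha-(n+1)y$, which is the price at total output $(n+1)y$. Comparing with (1), every generator holds the *open-loop portfolio*
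$$\Big(\frac{B}{n+1},\ \frac{X}{n+1}\Big).$$

## 4 The closed-loop model with unrestricted portfolios

### 4.1 The spot market and the investment conditions

Generators choose portfolios simultaneously, observe them, and play a Cournot game for each $\alpha$. The spot optimality condition of generator $j$ says that at price $p$ it produces
$$y_j(p)=\min(p_+,b_j)+\min\big((p-\Delta-b_j)_+,\,x_j-b_j\big). \tag{2}$$
The spot price is the unique solution of $p+\sum_jy_j(p)=\alpha$. We call $j$ *flexible* at $p$ if $p\in[0,b_j)\cup[b_j+\Delta,x_j+\Delta)$.

Let $m_i(p)$ be the number of rivals of $i$ that are flexible at $p$. The function $R_i(p)=p+\sum_{j\ne i}y_j(p)$ has right derivative $1+m_i(p)$. Let $\rho_i$ be its inverse, so that $\rho_i(\alpha-y)$ is the price when $i$ produces $y$. For $c\in\{0,\Delta\}$ define
$$\Gamma_i(y,c)=E\Big[\Big(\rho-c-\frac{y}{1+m_i(\rho)}\Big)\mathbf 1\{\rho>y+c\}\Big],\qquad \rho=\rho_i(\alpha-y). \tag{3}$$
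The first lemma says that this is the value of the $y$-th unit of capacity when its operating cost is $c$. Put
$$u_i(y)=\Gamma_i(y,0)-\Gamma_i(y,\Delta)-\kappa,\qquad v_i(y)=\Gamma_i(y,\Delta)-K_p .$$

**Lemma 1** *For any bounded load curve, the profit of generator $i$ from the portfolio $(b,x)$ is*
$$\int_0^b\big(\Gamma_i(y,0)-K_b\big)dy+\int_b^x\big(\Gamma_i(y,\Delta)-K_p\big)dy=\int_0^bu_i+\int_0^xv_i . \tag{4}$$
*Moreover*
$$E(\rho-y-c)_+\le\Gamma_i(y,c)\le E(\rho-c)_+, \tag{5}$$
*with equality on the left if no rival is flexible above $y+c$. Under Assumption 1,*
$$\Gamma_i(y,c)=E\int_{y+c}^\infty\big[G(R_i(p)+y)+y\,m_i(p)f(R_i(p)+y)\big]dp . \tag{6}$$
*This function is then locally Lipschitz in $y$, with right derivative*
$$-E\Big[2\int_{y+c}^\infty f(R_i(p)+y)\,dp+y\,m_i(y+c)f(R_i(y+c)+y)\Big]+O(y). \tag{7}$$
*The last term is bounded by $y$ times the total variation of $f$.*

A closed-loop equilibrium is a Nash equilibrium of the game with payoffs (4). We consider pure equilibria and symmetric mixed equilibria. The latter always exist. Indeed, capacities above $A$ are dominated, and a symmetric game with a compact metric strategy space and continuous payoffs has a symmetric mixed equilibrium (Becker and Damianov (2006)).

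We say that a portfolio is *played* if it lies in the support of some generator's strategy. By (4), a played portfolio satisfies
$$\begin{aligned}
&v_i(x)\le0, &&\text{and } u_i(b)\ge0 \text{ if } b>0;\\
&v_i(x)=0,\ \ u_i(b)\le0 &&\text{if } b<x;\\
&u_i(x)+v_i(x)\le0 &&\text{if } b=x,\text{ with equality if } x>0 .
\end{aligned} \tag{8}$$
These conditions imply that all peaker owners have the same size and that base specialists are at least as large.

**Lemma 2** *In a pure or symmetric mixed equilibrium there is $\xi\in(0,X/(n+1)]$ such that every played portfolio satisfies $x=\max(b,\xi)$ and $b<\xi+\Delta$. Some played portfolio has $b<\xi$. In a pure equilibrium, total capacity is $X-\xi$.*

Total capacity in a pure equilibrium is thus at least the open-loop total $nX/(n+1)$. It is larger exactly when some base specialist is larger than the peaker owners.

### 4.2 Symmetric versus asymmetric portfolios

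Lemma 2 leaves the base capacities free to differ. They can do so within the step-function model of Murphy and Smeers.

**Example 1** *Take two generators and three load segments of unit width with intercepts $180$, $108$ and $90$. Let $\beta=1$, $\nu_b=0$, $\nu_p=30$, $K_b=108$ and $K_p=30$. The portfolios $(30,40)$ and $(21,40)$ form a closed-loop equilibrium. The open-loop equilibrium, in which both generators hold $(24,40)$, is not a closed-loop equilibrium.*

These data satisfy their cost assumptions $K_p+\nu_p<K_b+\nu_b$ and $K_b+3\nu_b<K_p+3\nu_p$. The next result shows that symmetry can also fail without steps in the load curve and with any number of firms.

**Theorem 1** *In a symmetric pure closed-loop equilibrium, every generator holds the open-loop portfolio. No such equilibrium exists if*
$$(n-1)\,Bf(B+\Delta)>2(n+1)\,\mu . \tag{9}$$

For a linear load curve, (9) reads $(n-1)\beta B>2(n+1)\Delta$ in the original units. Let $e=\nu_p/(\beta B)$ be the demand elasticity at the competitive point where peakers start. Since $\Delta\le\nu_p$, there is then no symmetric pure equilibrium for any $n\ge2$ when $e<1/6$.

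## 5 Specialization with many generators

We now fix demand and costs and let $n$ grow. In the aggregate the industry becomes competitive.

**Lemma 3** *Along any sequence of pure or symmetric mixed equilibria with $n\to\infty$, every played capacity is at most $4AX/((n+1)K_p)$. Total base capacity converges in probability to $B$, and total capacity to $X$.*

Individual generators, however, need not resemble the industry. Let $S_n$ be the expected capacity held by base specialists.

**Theorem 2** *Along any sequence of pure or symmetric mixed equilibria with $n\to\infty$,*
$$\liminf S_n\ \ge\ \frac{B\underline f-2\mu}{\underline f+\bar f}. \tag{10}$$
*If $B\underline f>2\mu$, the expected fractions of base specialists and of peaker owners are both bounded away from zero for large $n$.*

For a linear load curve the bound is $B/2-\Delta$. Generators without any peaker then hold asymptotically a share of at least $1/2-e$ of all base capacity. In the open-loop game this share is zero.

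## 6 Existence of specialized pure equilibria

Theorem 2 always applies to at least one equilibrium, but that equilibrium may be mixed. Pure equilibria must be constructed, because first-stage payoffs are not concave. We first describe a limiting industry with two kinds of firms and then return to finite $n$.

### 6.1 Construction of two-class equilibria

Measure portfolios in units of $1/n$. Suppose a fraction $w$ of the generators hold $(h,h)$ and the others hold $(\ell,r)$. Matching the competitive totals requires
$$\ell=\frac{B-wh}{1-w},\qquad r=\frac{X-wh}{1-w}. \tag{11}$$
A *split* is a pair $(w,h)$ with $w\ge0$, $h\ge X$ and $wh\le B$. It satisfies $0\le\ell\le B$ and $\ell<r\le X\le h$. By (2), the limiting industry outputs at the prices $t/n$ and $\Delta+t/n$ are
$$Q_b(t)=(1-w)\min(t,\ell)+w\min(t,h),\qquad Q_p(t)=wh+(1-w)\min(\max(t,\ell),r).$$
Using right derivatives, put $\varphi_b=Q_b'\,f(Q_b)$, $\varphi_p=Q_p'\,f(\Delta+Q_p)$ and
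$$\psi(t)=-\mu-\tau\mathbf 1\{t\ge r\}+t\big(\varphi_p(t)-\varphi_b(t)\big). \tag{12}$$
Let $\Phi$ be the $C^1$ function on $[0,\infty)$ with $\Phi''=\psi$ and $\Phi(h)=\Phi'(h)=0$. It is strictly concave on $[0,\ell]$ and on $[r,\infty)$, and
$$F(w,h):=-\Phi'(\ell)=\int_\ell^h\psi,\qquad \Phi(\ell)=\int_\ell^h(t-\ell)\psi(t)\,dt. \tag{13}$$
The quantity $F$ measures how much more a specialist gains from additional base capacity than a peaker owner does. It falls as the specialists grow.

**Lemma 4** *$F$ is continuous on the set of splits and strictly decreasing in $h$. It satisfies $F(w,h)\le X-\mu(h-B)$.*

**Definition 1** *A split with $w>0$ and $h>X$ is balanced if $\Phi\le0$ on $[0,\infty)$ and $\Phi(\ell)=0$.*

When $w=0$ we have $\ell=B$ and $r=X$, and $\psi$ does not depend on $h$. In that case let $\Phi_0$ solve $\Phi_0''=\psi$ with $\Phi_0(B)=\Phi_0'(B)=0$.

A generator that changes its portfolio also moves the industry totals against itself. Its scaled gain is therefore bounded by $\Phi$ minus a positive definite quadratic term. This margin absorbs both the finite-$n$ errors and the rounding of $wn$ to an integer.

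**Proposition 1** *(a) Let $(w,h)$ be balanced. There are $\delta>0$ and $n_0$ such that, whenever $n\ge n_0$ and $|k/n-w|<\delta$, there is a pure closed-loop equilibrium with $k$ identical base specialists and $n-k$ identical, smaller peaker owners. If $\Phi'(\ell)<0$, the peaker owners hold no base capacity. As $n\to\infty$ and $k/n\to w$, the equilibria can be chosen so that $n$ times the two portfolios converge to $(h,h)$ and $(\ell,r)$.*

*(b) If $\Phi_0\le0$ on $[0,\infty)$, the open-loop portfolios form a closed-loop equilibrium for all large $n$.*

A balanced split has $r<X$. By Lemma 2, the equilibria in (a) remove in the limit the fraction $1-r/X$ of the open-loop capacity shortfall.

### 6.2 Complete specialization

When peakers set the price often enough relative to base plants, generators can divide the technologies completely. The result is the industry structure that Murphy and Smeers assume, with several firms of each kind.

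**Theorem 3** *Suppose that*
$$(X-B)\,\underline f\ \ge\ B\bar f+3\mu . \tag{14}$$
*There is a nonempty open interval $J\subset(0,1)$ such that, for all large $n$ and every integer $k$ with $k/n\in J$, the closed-loop game has a pure equilibrium in which $k$ generators build only base plants and $n-k$ build only peakers.*

### 6.3 Linear load curves

For a linear load curve, (14) becomes $X-2B\ge3\Delta$. Existence itself needs no such restriction.

**Theorem 4** *Let the load curve be linear.*

*(i) A pure closed-loop equilibrium exists for all large $n$.*

*(ii) If $X+2B>3\Delta$, there is a balanced split, so that Proposition 1(a) applies. Along the convergent sequences of equilibria that it provides, $\lim S_n<X/2$.*

Taking $B/X$ close to one and $\Delta/X$ close to zero shows that the coefficient $1/2$ in the bound $B/2-\Delta$ cannot be increased.

## 7 Conclusion

Under long-term contracts, identical generators build identical portfolios. With a spot market they need not, and under condition (9) they cannot in any pure equilibrium. Entry brings the aggregate plant mix to its competitive level, but under the condition of Theorem 2 it does not make the firms alike. Specialization can thus result from the organization of the market, without any difference in expertise. For computation, Theorem 1 shows that solving the first-order conditions of a closed-loop model under symmetry can return a point that is not even a local equilibrium.

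Several questions remain open. We have not proved that pure equilibria exist for large $n$ under every load density, and our existence proofs give no explicit bound on $n$. Theorem 2 does not cover asymmetric mixed equilibria. The analysis also relies on affine demand and two technologies.

## References

Amir, R., F. Garcia and M. Knauff. 2010. Symmetry-breaking in two-player games via strategic substitutes and diagonal nonconcavity: A synthesis. *Journal of Economic Theory* 145, 1968–1986.

Becker, J.G. and D.S. Damianov. 2006. On the existence of symmetric mixed strategy equilibria. *Economics Letters* 90, 84–87.

Crew, M.A. and P.R. Kleindorfer. 1976. Peak load pricing with a diverse technology. *Bell Journal of Economics* 7, 207–231.

Dixit, A. 1980. The role of investment in entry deterrence. *Economic Journal* 90, 95–106.

Gabszewicz, J.J. and S. Poddar. 1997. Demand fluctuations and capacity utilization under duopoly. *Economic Theory* 10, 131–147.

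Grimm, V. and G. Zöttl. 2008. Strategic capacity choice under uncertainty: The impact of market structure on investment and welfare. IWQW Discussion Paper 01/2008, University of Erlangen-Nuremberg.

Matsuyama, K. 2002. Explaining diversity: Symmetry-breaking in complementarity games. *American Economic Review* 92(2), 241–246.

Meunier, G. 2010. Capacity choice, technology mix and market power. *Energy Economics* 32, 1306–1315.

Mills, D.E. and W. Smith. 1996. It pays to be different: Endogenous heterogeneity of firms in an oligopoly. *International Journal of Industrial Organization* 14, 317–329.

Milstein, I. and A. Tishler. 2012. The inevitability of capacity underinvestment in competitive electricity markets. *Energy Economics* 34, 62–77.

Murphy, F.H. and Y. Smeers. 2002. Generation capacity expansion in imperfectly competitive restructured electricity markets. Working paper, May 2002. Revised version in *Operations Research* 53 (2005), 646–661.

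Wogrin, S., B.F. Hobbs, D. Ralph, E. Centeno and J. Barquín. 2013. Open versus closed loop capacity equilibria in electricity markets under perfect and oligopolistic competition. *Mathematical Programming* 140, 295–322.

Zöttl, G. 2010. A framework of peak load pricing with strategic firms. *Operations Research* 58, 1637–1649.

## Appendix

### Proof of Lemma 1

Fix the rivals' portfolios and drop the index $i$. The statements for random portfolios follow by averaging, using dominated convergence for (7).

Let $c(y)=0$ for $y<b$ and $c(y)=\Delta$ otherwise. The function $\rho(\alpha-y)-y-c(y)$ is strictly decreasing in $y$. By (2), and apart from a single value of $y$, the generator's output exceeds $y$ exactly when $y<x$ and this function is positive. Revenue $y\rho(\alpha-y)$ has derivative $\rho-y/(1+m(\rho))$ almost everywhere. Integrating this derivative minus $c(y)$ up to the output, and averaging over $\alpha$, gives (4).

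Next write
$$\Gamma(y,c)=E(\rho-y-c)_++y\,E\Big[\frac{m(\rho)}{1+m(\rho)}\mathbf 1\{\rho>y+c\}\Big].$$
This gives (5). Under Assumption 1 and for $p\ge0$, the variable $\rho$ has tail $G(R(p)+y)$ and density $(1+m(p))f(R(p)+y)$. This gives (6).

For (7), put
$$I=\int_{y+c}^\infty f(R(p)+y)\,dp,\qquad L(s,y)=\int_s^\infty m(p)f(R(p)+y)\,dp .$$
Since $m$ is a step function, $L(y+c,y)$ is a finite linear combination of values of $G$ at increasing piecewise affine functions of $y$. It is therefore Lipschitz and right differentiable. The substitution $a=R(p)$ gives
$$|L(s,y)-L(s,y')|\le\int_0^\infty|f(a+y)-f(a+y')|\,da\le|y-y'|\operatorname{Var}f .$$
The right derivative of (6) is thus
$$-G(R(y+c)+y)-I+L(y+c,y)-y\,m(y+c)f(R(y+c)+y)+O(y).$$
Finally, $G(R(y+c)+y)=I+L(y+c,y)$. ∎

### Proof of Lemma 2

In a pure equilibrium with spot price $p$, put $\lambda(y,c)=E(p-y-c)_+$. In a symmetric mixed equilibrium, put $\lambda(y,c)=E(\rho_i(\alpha-y)-y-c)_+$, which does not depend on $i$. In both cases $\lambda$ is continuous and does not increase when $y$ and $y+c$ both increase. It is strictly decreasing in $y$ as long as it is positive.

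Let $(b,x)$ be played by $i$. Let $c=\Delta$, or let $c=0$ and $b=x$. If either $p$ or $\rho_i(\alpha-x)$ exceeds $x+c$, then $i$ produces $x$ and the two prices agree. Hence (5) gives
$$\Gamma_i(x,c)\ge\lambda(x,c), \tag{A.1}$$
with equality if no rival is flexible above $x+c$.

Suppose that no played portfolio contains peakers, and let $z$ be the largest played capacity. If some $x<z$ is also played, then (8) and (A.1) give $K_b\ge\lambda(x,0)>\lambda(z,0)=K_b$, which is impossible. So every generator holds $(z,z)$. Then $v_i(z)=H(\Delta+(n+1)z)-K_p\le0$, so $(n+1)z\ge X>B$. It follows that $u_i(z)=D((n+1)z)<0$, contrary to (8).

We may therefore define $\xi>0$ as the supremum of $x$ over played portfolios with $b<x$. By (8), (A.1) and continuity, $\lambda(\xi,\Delta)\le K_p$. Suppose that the largest played base capacity $z$ is at least $\xi+\Delta$. It then belongs to a specialist, and nobody is flexible above $z$. This gives the contradiction
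$$K_b=\lambda(z,0)\le\lambda(\xi,\Delta)\le K_p .$$
Thus every played $b$ is below $\xi+\Delta$, and nobody is flexible above $\xi+\Delta$.

It follows that $\lambda(\xi,\Delta)=K_p$. In the mixed case we use here the continuity of the common function $v_i$. A played $x<\xi$ would have $\Gamma_i(x,\Delta)\ge\lambda(x,\Delta)>K_p$, contrary to (8). Hence $x=\max(b,\xi)$.

For a peaker owner $i$, the condition $v_i(\xi)=0$ now reads
$$E\,H\Big(\Delta+2\xi+\sum_{j\ne i}x_j\Big)=K_p .$$
Since $x_j\ge\xi$, this implies $(n+1)\xi\le X$. In a pure equilibrium it implies $\xi+\sum_jx_j=X$. ∎

### Verification of Example 1

Here $E$ is the sum over the three segments, $\Delta=30$ and $\kappa=78$. By (4) it suffices to show that $x_i$ maximizes $\int_0^xv_i$ and that $b_i$ maximizes $\int_0^bu_i$.

Nobody is flexible above the price $70$. By (5), $v_i(y)\ge80-2y>0$ for $y<40$, and $v_i(y)=(110-2y)_+-30<0$ for $y>40$. So $x_i=40$ is optimal.

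Write $\langle t\rangle=\min(t_+,30)$. Against the portfolio $(30,40)$, formula (3) gives
$$u_2(y)=\langle140-2y\rangle+\langle78-2y\rangle+\langle60-2y\rangle-78 .$$
This function is nonincreasing and vanishes at $21$. Against $(21,40)$ we obtain
$$u_1(y)=\langle140-2y\rangle+\langle69-2y\rangle-78+\begin{cases}30,&y<26,\\ 69-y,&26<y<36,\\ \langle87-2y\rangle,&y>36.\end{cases}$$
Thus $u_1(y)=\min(12,51-2y)$ for $y<26$, $u_1(y)=90-3y$ on $(26,34.5)$, and $u_1<0$ afterwards. The integral of $u_1$ has local maxima only at $25.5$ and $30$. The second is higher by $24-1/4$.

The portfolio $(24,40)$ solves the open-loop conditions $\sum_s\langle\alpha^s-3b\rangle=78$ and $\sum_s(\alpha^s-3x-30)_+=30$, where $\alpha^s$ are the three intercepts. Against it, $u_i(y)=48-2y$ on $(24,26)$ and $u_i(y)=87-3y$ on $(26,29)$. Moving to $(29,40)$ gains $-4+13.5>0$. ∎

### Proof of Theorem 1

By Lemma 2, a symmetric pure equilibrium has $b<x=X/(n+1)$. No rival is flexible on $[b,b+\Delta)$, so (6) gives $u_i(b)=D((n+1)b)$. Conditions (8) then force $b=B/(n+1)$.

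For $y$ slightly above this $b$,
$$u_i(y)+\kappa=\int_y^{y+\Delta}G(R_i(p)+y)\,dp+(n-1)\,y\int_{b+\Delta}^{y+\Delta}f(R_i(p)+y)\,dp .$$
On $[b,b+\Delta]$ the function $R_i(p)+b$ rises with slope one from $B$ to $B+\Delta$. The right derivative of $u_i$ at $b$ is therefore $-2\mu+(n-1)bf(B+\Delta)$, which is positive under (9). Since $u_i(b)=0$, replacing a small amount of peak capacity by base capacity is profitable. ∎

### Proof of Lemma 3

Let $z$ be the largest played capacity. We show that $z\le4A\xi/K_p$. This is clear if $z=\xi$, since $K_p<A$. Otherwise $z$ is played by a specialist $i$.

Let $j$ play $(b,\xi)$ with $b<\xi$. Put $\sigma=\xi+\Delta$, $P=\rho_j(\alpha-\xi)$ and $P^*=\rho_i(\alpha-z)$. In the symmetric mixed case, use the same draw of rivals in $P$ and $P^*$, so that $P^*\le P$. In the pure case, $P^*\le p\le P+\xi$, because each residual price function is increasing and 1-Lipschitz. In both cases $P^*\le P+\xi$.

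By (5), $|\Gamma_j(y,c)-E(P-c)_+|\le\xi$ for $y\le\xi$. Since $u_j(b)\le0$ and $v_j(\xi)=0$, it follows that
$$EP_+\le K_b+3\xi .$$
Nobody is flexible above $\sigma$, and $\sigma>z$. Hence
$$K_b=\Gamma_i(z,0)\le E\big[P^*_+-z\mathbf 1\{P^*>\sigma\}\big]\le E\big[P_++\xi-\min(z,(P-\sigma)_+)\big].$$
The last inequality holds pointwise, as one checks in the three cases $P^*>\sigma$, $P^*\le\sigma<P$ and $\max(P,P^*)\le\sigma$. Therefore $E\min(z,(P-\sigma)_+)\le4\xi$.

Both arguments of this minimum are at most $A$, so the minimum is at least $z(P-\sigma)_+/A$. Also $E(P-\sigma)_+=\Gamma_j(\xi,\Delta)=K_p$. Thus $zK_p/A\le4\xi$, and Lemma 2 gives the stated bound.

Now let $i$ be any generator. For large $n$ we have $z<\Delta$. Then $R_i(p)=p+\sum_{j\ne i}b_j$ on $[z,\Delta]$, and $R_i(p)=p+\sum_{j\ne i}x_j$ above $z+\Delta$. By (5), uniformly for $y\le z$,
$$u_i(y)=E\,D\Big(\sum_jb_j\Big)+O(1/n),\qquad v_i(y)=E\,H\Big(\Delta+\sum_jx_j\Big)-K_p+O(1/n).$$
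Both sums have variance at most $nz^2\to0$, and $D$ and $H$ are Lipschitz. The conditions (8) for a peaker owner therefore give $E\sum_jx_j\to X$ and $\liminf E\sum_jb_j\ge B$. In particular, for large $n$ some played portfolio has $b>0$. At that portfolio $u_i(b)\ge0$, which gives $\limsup E\sum_jb_j\le B$. ∎

### Proof of Theorem 2

Choose a portfolio $(t,\xi)$ with $t<\xi$, played by some generator $i$, such that the expected number of rivals with $t<b_j<\xi$ is at most one. In a pure equilibrium, take the largest base capacity of a peaker owner. In a symmetric mixed equilibrium, take the largest such played value if it exists, and otherwise one close enough to the supremum.

If $t>0$, then $u_i(t)=0$, and optimality requires the right derivative of $u_i$ at $t$ to be nonpositive. By Lemma 3, $E\int_t^{t+\Delta}f(R_i(p)+t)\,dp\to\mu$. Formula (7) therefore gives
$$E\big[t\,m_i(t+\Delta)f(R_i(t+\Delta)+t)-t\,m_i(t)f(R_i(t)+t)\big]\le2\mu+o(1). \tag{A.2}$$
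If $t=0$, this inequality is trivial.

Let $S$ be the total base capacity of the rivals with $b_j>t$. Every specialist has $b_j\ge\xi>t$, so the choice of $t$ and Lemma 3 give $ES=S_n+o(1)$.

For large $n$ all capacities are below $\Delta$. The rivals flexible at $t$ are then those with $b_j>t$, and the rivals flexible at $t+\Delta$ are those with $b_j\le t$. Hence
$$t\,m_i(t)\le S,\qquad t\,m_i(t+\Delta)\ge\sum_{j\ne i}b_j-S\ge0 .$$
Moreover
$$0\le R_i(t)-t\le\sum_{j\ne i}b_j\le R_i(t+\Delta)-t-\Delta\le\sum_{j\ne i}x_j .$$
By Lemma 3 and the continuity of $f$, the first density in (A.2) is at least $\underline f-o(1)$ and the second is at most $\bar f+o(1)$, in probability. All the terms are uniformly bounded. We obtain
$$(B-S_n)\underline f-S_n\bar f\le2\mu+o(1),$$
which is (10).

Each generator has capacity $O(1/n)$. A positive bound in (10) thus requires an expected number of specialists of order $n$. Total peak capacity tends to $X-B>0$, so the same holds for peaker owners. ∎

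### Proof of Lemma 4

Continuity follows from (12) and (13) by dominated convergence. Substituting $q=Q_p(t)$ and $q=Q_b(t)$ gives
$$F=-\mu(h-\ell)-\tau(h-r)+\int_B^X\Big(\ell+\frac{q-B}{1-w}\Big)f(\Delta+q)\,dq-\int_\ell^B\frac{q-(1-w)\ell}{w}f(q)\,dq, \tag{A.3}$$
where the last integral is absent if $w=0$. When $h$ increases, $\ell$ and $r$ do not increase. The first term then decreases strictly, and none of the other three increases. The first integral is at most $r\le X$, and $\ell\le B$. This gives the bound. ∎

### Proof of Proposition 1

For (a), it is enough to take an arbitrary sequence with $n\to\infty$ and $w_n=k/n\to w$, and to construct the equilibria for all but finitely many of its terms. The existence of $\delta$ and $n_0$ then follows by contradiction.

*Step 1: the first-order conditions.* For $(\tilde\ell,\tilde B)$ near $(\ell,B)$ with $\tilde\ell\ge0$, define $\tilde h$ and $\tilde r$ by
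$$(1-w_n)\tilde\ell+w_n\tilde h=\tilde B,\qquad (1-w_n+1/n)\,\tilde r+w_n\tilde h=X .$$
Give $k$ generators the portfolio $(\tilde h,\tilde h)/n$ and the others $(\tilde\ell,\tilde r)/n$. Index the two classes by $1$ and $2$, respectively. For large $n$ we have $\tilde\ell<\tilde r<\tilde h<n\Delta$. By (5),
$$v_2(\tilde r/n)=0,\qquad v_1(\tilde h/n)=H\big(X+\Delta+(\tilde h-\tilde r)/n\big)-K_p<0. \tag{A.4}$$

Let $a(p)=p+\sum_jy_j(p)$, and let $m(p)$ count all flexible generators. For $0\le y\le\tilde h/n$ put
$$M(y)=\int_y^{\Delta+\min(y,\tilde r/n)}\big[G(a(p))+y\,m(p)f(a(p))\big]dp-\kappa .$$
At prices where generator $i$ is not flexible and produces $y$, we have $R_i+y=a$ and $m_i=m$. Also $\int_{\Delta+\tilde r/n}^\infty G(a(p))\,dp=K_p$. Hence (6) gives
$$u_2(\tilde\ell/n)=M(\tilde\ell/n),\qquad (u_1+v_1)(\tilde h/n)=M(\tilde h/n).$$
Differentiating and using $a'=1+m$, we find
$$M'(y)=-\int f(a(p))\,dp+y\,m(y+\Delta)f(a(y+\Delta))-y\,m(y)f(a(y)).$$
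The integral is over $[y,y+\Delta]$ if $y<\tilde r/n$, and over $[y,\infty)$ if $y>\tilde r/n$.

Define the continuous functions
$$e_1=M(\tilde h/n),\qquad e_2=n\big[M(\tilde h/n)-M(\tilde\ell/n)\big]=\int_{\tilde\ell}^{\tilde h}M'(t/n)\,dt .$$
Comparing $M'(t/n)$ with (12) shows that, uniformly near $(\ell,B)$,
$$e_1\to D(\tilde B),\qquad e_2\to\tilde F(\tilde\ell,\tilde B).$$
Here $\tilde F$ is the continuous function obtained from (A.3) by putting $\tilde\ell,\tilde B$ in place of $\ell,B$, also in $\mu$, and solving (11) for $h$ and $r$.

By Lemma 4, $\tilde F(\cdot,B)$ is strictly increasing. Since $\ell$ maximizes $\Phi$, we have $\tilde F(\ell,B)=-\Phi'(\ell)\ge0$, with equality if $\ell>0$. Choose a small $\varepsilon>0$, less than $\ell$ if $\ell>0$. Then choose a sufficiently small $\eta\in(0,\varepsilon)$, and consider the rectangle
$$[(\ell-\varepsilon)_+,\ell+\varepsilon]\times[B-\eta,B+\eta].$$
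For large $n$, the following signs hold on its sides.

- $e_1>0$ where $\tilde B=B-\eta$, and $e_1<0$ where $\tilde B=B+\eta$.
- $e_2>0$ where $\tilde\ell=\ell+\varepsilon$.
- If $\ell>0$, then $e_2<0$ where $\tilde\ell=\ell-\varepsilon$.

By Brouwer's theorem, the map that sends $(\tilde\ell,\tilde B)$ to the projection of $(\tilde\ell-e_2,\tilde B+e_1)$ on the rectangle has a fixed point. At that point $e_1=0$, $e_2\ge0$ and $\tilde\ell e_2=0$. Together with (A.4), these are the conditions (8) for both classes.

Letting $\varepsilon$ tend to zero slowly with $n$, we obtain $(\tilde\ell,\tilde r,\tilde h)\to(\ell,r,h)$. If $\Phi'(\ell)<0$, then $e_2>0$ for large $n$, and so $\tilde\ell=0$.

*Step 2: deviations of order $1/n$.* Fix a generator $i$. Its scaled portfolio converges to a point $(s_0,t_0)$, equal to $(\ell,r)$ or $(h,h)$. Put $U_n(s)=nu_i(s/n)$ and $V_n(t)=nv_i(t/n)$. By (7),
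$$U_n'(s)\to-2\mu+s\big(\varphi_p(s)-\varphi_b(s)\big),\qquad V_n'(t)\to-2\tau-t\varphi_p(t). \tag{A.5}$$
The convergence is bounded on bounded sets and holds except possibly at $\ell$, $r$ and $h$.

Define
$$V(t)=-\int_r^t\big(\tau+s\varphi_p(s)\big)ds,\qquad W(s,t)=\Phi(s)+\int_{\max(s,r)}^tV,$$
and $U(s)=\Phi'(s)-V(\max(s,r))$. The gradient of $W$ is $(U,V)$, and $U'(s)=-\mu+s(\varphi_p(s)-\varphi_b(s))$. Since $V(t)$ has the sign of $r-t$,
$$W(s,t)\le\Phi(s)\le0\quad\text{for }0\le s\le t,\qquad W(s_0,t_0)=0 .$$

By Step 1, the values of $(U_n,V_n)$ at the generator's own portfolio converge to $(\Phi'(\ell),0)$ in class 2, and to $(\tau(h-r),-\tau(h-r))$ in class 1. In both cases the limit is $(U(s_0),V(t_0))$. Integrating (A.5) gives
$$U_n(s)\to U(s)-\mu(s-s_0),\qquad V_n(t)\to V(t)-\tau(t-t_0),$$
uniformly on bounded sets. By (4), $n^2$ times the gain from moving to $(s,t)/n$ converges, uniformly on bounded sets, to
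$$W(s,t)-\frac\mu2(s-s_0)^2-\frac\tau2(t-t_0)^2 .$$
For large $n$, this rules out all scaled deviations in a given bounded set that lie outside a given neighborhood of $(s_0,t_0)$.

It remains to treat a small neighborhood, where we show that the payoff is concave. By (7), $V_n'\le-2\tau+o(1)$. Likewise $U_n'(s)\le-2\mu+o(1)$ when $s<\tilde\ell$ or $s>\tilde r$, because no rival is then flexible at $\Delta+s/n$. For $s\ge\tilde\ell$ close to $\ell$ and large $n$, $U_n'(s)$ is uniformly close to $-\mu+\psi(\ell+)$.

Now $\psi(\ell+)\le0$. If $\ell>0$, this holds because $\ell$ is an interior maximizer of $\Phi$. If $\ell=0$, then $\psi(0+)=-\mu$. The payoff is therefore concave on a neighborhood that does not depend on $n$, and there the conditions (8) imply optimality.

*Step 3: larger deviations.* Let
$$N(y,c)=\int_c^\infty G(R_i(p)+y)\,dp .$$
This function is nonincreasing in $y$. By (5), $\Gamma_i(y,c)\le N(y,c)$, with equality at $y=0$. Since $U_n(0)$ and $V_n(0)$ are bounded, there is a constant $C_0$ such that
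$$N(0,0)\le K_b+C_0/n,\qquad N(0,\Delta)\le K_p+C_0/n .$$

Fix $C>\max(h,2C_0/\tau)$. Above $\sigma=\Delta+\tilde r/n$ the function $R_i$ has slope one, and $R_i(\sigma)\to X+\Delta$. For large $n$, therefore,
$$N(0,c)-N(C/n,c)\ge\int_0^{C/n}G(R_i(\sigma)+y)\,dy\ge\frac{\tau C}{2n}>\frac{C_0}{n}.$$
Both integrands on the left of (4) are thus negative for $y\ge C/n$. Truncating $b$ and $x$ at $C/n$ cannot lower profit, so Step 2 covers all deviations. This proves (a).

For (b), the open-loop portfolios satisfy $u_i(b)=v_i(x)=0$, and $n$ times these portfolios converges to $(B,X)$. Steps 2 and 3 apply with $w=0$, with class 2 only, with $\Phi_0$ in place of $\Phi$, and with $C>\max(X,2C_0/\tau)$. ∎

### Proof of Theorem 3

Consider the splits with $h=B/w$ and $0<w\le B/X$. They have $\ell=0$ and $r=(X-B)/(1-w)$. Put $\gamma=(1-w)\underline f-w\bar f$. Then $\psi(t)\ge\gamma t-\mu$ on $(0,r)$. Since $wr\le wh=B$, condition (14) gives
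$$\gamma r\ge(X-B)\underline f-B\bar f\ge3\mu .$$

By (13), $\Phi(0)=\int_0^ht\psi(t)\,dt$, which is continuous in $w$. At $w=B/X$ we have $h=r=X$, and
$$\Phi(0)\ge X^2\Big(\frac{\gamma X}{3}-\frac\mu2\Big)>0 .$$
As $w\to0$, we have $\Phi(0)\le X^2-\mu h^2/2\to-\infty$. Hence $\Phi(0)=0$ for some $w\in(0,B/X)$, and for this split $h>X$.

On $[r,\infty)$ the function $\Phi$ is strictly concave with maximum zero at $h$, so $\Phi(r)<0$. If $0\le t<r$ and $\Phi'(t)\ge0$, then
$$\Phi(r)-\Phi(t)\ge\int_t^r(r-s)(\gamma s-\mu)\,ds=\frac{(r-t)^2}{2}\Big(\frac{\gamma(r+2t)}{3}-\mu\Big)\ge0,$$
and so $\Phi(t)<0$. It follows that $\Phi'(0)<0$ and that $\Phi$ has no nonnegative local maximum in $(0,r)$. The split is therefore balanced, with $\Phi'(\ell)<0$. Proposition 1(a) completes the proof. ∎

### Proof of Theorem 4

With $f$ constant we have $\mu=f\Delta$, and
$$\psi(t)=f\cdot\big[(1-2w)t-\Delta\big]\quad\text{on }(\ell,r). \tag{A.6}$$
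Since $\psi<0$ on $(r,h)$, any split with $F\ge0$ has $w<1/2$. For such a split, $\psi$ is strictly increasing on $(\ell,r)$.

(i) If $\Phi_0\le0$, apply Proposition 1(b). Suppose that $\Phi_0$ is positive somewhere. We construct a balanced split.

By concavity, $\Phi_0\le0$ on $[0,B]$. The derivative $\Phi_0'$ vanishes at $B$, is strictly convex on $[B,X]$, and has slope $-\mu-\tau$ beyond $X$. Hence $\Phi_0'(X)>0$, and $\Phi_0$ attains its positive maximum at some $h_0>X$. The split $(0,h_0)$ has $\Phi=\Phi_0-\Phi_0(h_0)$. It therefore satisfies $F=0$ and $\Phi(\ell)<0$.

By Lemma 4, $F<0$ when $h\ge\bar h:=X+X/\mu$. For $0\le w\le B/X$, let $h(w)$ maximize the strictly concave function $h\mapsto\int_X^hF(w,s)\,ds$ on the interval $[X,\min(B/w,\bar h)]$, with $B/0=\infty$. By the maximum theorem, $h(w)$ is continuous. Also $h(0)=h_0$ and $h(B/X)=X$.

Let $w_1>0$ be the smallest $w$ with $h(w)=X$. For $w<w_1$, the split $(w,h(w))$ has $F\ge0$, with equality unless $\ell=0$. By continuity, $F\ge0$ at $w_1$ as well. There $h=r=X$, so $\psi$ is strictly increasing on $(\ell,h)$ and has a nonnegative integral. By (13), $\Phi(\ell)>0$ at $w_1$. Since $\Phi(\ell)$ is continuous along this path, it vanishes at some $w\in(0,w_1)$.

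For this split, $\Phi'$ is convex on $[\ell,r]$ and $\Phi'(\ell)\le0$. The maximum of $\Phi$ on $[\ell,r]$ is therefore attained at an endpoint. On $[r,\infty)$ we have $\Phi\le0$ by concavity. If $\ell>0$, then $\Phi'(\ell)=0$, and concavity gives $\Phi\le0$ on $[0,\ell]$. The split is balanced, and Proposition 1(a) applies.

(ii) By (A.6),
$$\Phi_0(X)=f\,\frac{(X-B)^2}{2}\Big(\frac{X+2B}{3}-\Delta\Big),$$
which is positive when $X+2B>3\Delta$. The construction in (i) then yields a balanced split.

For that split, $F\ge0$ and (A.3) give
$$(B-\ell)(h+\ell)<(X-B)(r+\ell).$$
Since $h>r$, it follows that
$$w(h-\ell)=B-\ell<X-B=(1-w)(r-\ell).$$
Adding $w\ell\le(1-w)\ell$ gives $wh<(1-w)r=X-wh$. Along the convergent sequences of Proposition 1(a), $S_n\to wh<X/2$. ∎

## Notation

| Symbol | Meaning |
|---|---|
| $\Delta,\ \kappa$ | differences in operating cost and in investment cost |
| $(b,x)$ | base capacity and total capacity of a generator |
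| $f,\ G,\ H$ | density, tail and integrated tail of the demand intercept |
| $B,\ X$ | competitive base capacity and total capacity |
| $\mu,\ \tau$ | shares of the year with the competitive price between, and above, the operating costs |
| $m_i,\ \rho_i$ | number of flexible rivals and residual price function |
| $u_i,\ v_i$ | marginal profits of base capacity and of total capacity |
| $\xi$ | common size of the peaker owners |
| $S_n$ | expected capacity of the base specialists |
| $w,\ h$ | fraction and scaled size of the specialists in a split |
| $(\ell,r)$ | scaled portfolio of the peaker owners in a split |
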